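# High-Dimensional Single-Index Models with Elliptical Covariates: Link Estimation from $\sqrt p$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawaya, Uematsu and Imaizumi estimate an $m$-smooth monotone link at the rate $(\log n)^{-m/2}$ when the covariates are Gaussian and the dimension $p$ is proportional to the sample size $n$. We ask what happens when the covariates are Gaussian scale mixtures. For multivariate $t$ and Laplace covariates, the minimax rate is $\{\log(n^2/p)\}^{-m}$ throughout the range $n\lesssim p\ll n^2$. Thus the rate is squared in proportional dimension, and the link remains estimable long after the coefficient vector has ceased to be. No scale mixture allows a faster rate. For Laplace covariates with $p\ge n^{1+\epsilon}$, we also find the exact minimax constant. Finally, we determine for every mixing law when consistent estimation is possible. The condition is $p=o(n^2)$ if the support of the law satisfies the Müntz–Szász condition, and $p=n^{1+o(1)}$ otherwise.

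## 1. Introduction

Let $(X_i,y_i)$, $i=1,\dots,n$, be i.i.d. observations from the single-index model
$$
\mathbb E[y_i\mid X_i]=g(\beta^\top X_i),\qquad X_i=R_iG_i. \tag{1}
$$
Here $G_i\sim\mathcal N_p(0,I_p)$, and the unobserved scale $R_i>0$ is independent of $G_i$ and has a fixed law $\nu$. The unit vector $\beta$ and the monotone link $g$ are unknown. The covariate laws in (1) include:

- *Gaussian*: $R_i=1$.
- *Multivariate $t$*: $R_i^2=d/\chi^2_d$.
- *Multivariate Laplace*: $R_i^2$ is exponential.
- *Multivariate $a$-stable*: $R_i^2$ is positive $(a/2)$-stable.

We work in the regime
$$
p\ge\kappa n,\qquad\text{and write}\qquad L=\log(e+n^2/p), \tag{2}
$$
where $\kappa>0$ is an arbitrary constant. No sparsity is assumed.

For Gaussian covariates with $p\asymp n$, Sawaya, Uematsu and Imaizumi (2024) use the adjustments of Bellec (2022) to estimate each index $\beta^\top X_i$ up to a Gaussian error. They then remove this error by deconvolution. Under an independence condition on the index errors, they obtain the uniform rate $(\log n)^{-m/2}$. This is the optimal rate for regression with Gaussian errors in variables (Fan and Truong, 1993). They leave non-Gaussian covariates open.

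Elliptical covariates are usually regarded as a routine extension, because they preserve the proportionality of link-free estimators to $\beta$ (Li and Duan, 1989). For the link, however, they supply something that Gaussian covariates lack: the norm of $X_i$ reveals the scale of the unobserved index. This suggests three questions.

1. *Can variation in the norms improve the rate $(\log n)^{-m/2}$, and by how much?*
2. *Can the link be estimated when the index cannot?*
3. *Which property of $\nu$ decides this?*

Our answers are as follows.

- *Minimax rates.* The rate is $L^{-m}$ for $t$ and Laplace covariates and $L^{-m/a}$ for $a$-stable covariates with $1<a<2$. No law $\nu$ gives a rate faster than $L^{-m}$ (Theorem 1).
- *Exact constant.* For Laplace covariates with $n^{1+\epsilon}\le p=o(n^2)$, the minimax risk on $[-T,T]$ is asymptotic to $\mathsf F_mB\{\pi T/(2L)\}^m$. Here $m\ge2$, $B$ bounds $|g^{(m)}|$, and $\mathsf F_m$ is the Favard constant (Theorem 2).
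- *Sample complexity.* Consistency holds exactly when $n\gg\sqrt p$ if the support of $\nu$ is a Müntz–Szász set. For every other $\nu$, it holds exactly when $n=p^{1-o(1)}$ (Theorem 3).

A single estimator, which does not use $\nu$, attains all the upper bounds. The lower bounds apply to every function of the full data.

### 1.1. Link Estimation without the Index

Let $Z\sim\mathcal N(0,1)$, and let $h_k$ be the orthonormal Hermite polynomials. For a bounded function $f$, define
$$
a_k(r;f)=\mathbb E[f(rZ)h_k(Z)],\qquad r>0 .
$$
The curve $a_0(\cdot;g)$ is the regression function of $y_i$ on $R_i$, and $R_i$ is close to $\|X_i\|/\sqrt p$. It can therefore be estimated without reference to $\beta$. The curve $a_1(\cdot;g)$ satisfies $\mathbb E[y_iG_i\mid R_i=r]=a_1(r;g)\beta$. Its averages can be estimated from inner products between observations, with error of order $\sqrt p/n$.

For Gaussian covariates, these curves reduce to two numbers. When $R_i$ varies, they are Laplace transforms, in the variable $r^{-2}$, of the even and odd parts of $g$. Link estimation then becomes a problem of analytic continuation.

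### 1.2. Related Works

In fixed dimension, single-index regression has the one-dimensional nonparametric rate (Gaïffas and Lecué, 2007). Goldstein, Minsker and Wei (2018) and Eftekhari, Banerjee and Ritov (2021) treat elliptical designs with a structured or sparse $\beta$. The latter also estimate the link by a Hermite series under Gaussian design. In these works $\beta$ is consistently estimable. Joshi, Koubbi, Misiakiewicz and Srebro (2025) study the recovery of $\beta$ under spherically symmetric designs, and show that the norm of the input matters for that task. The failure of Gaussian predictions for M-estimators under other designs is studied by El Karoui (2018) and Yaakoubi, Louart, Tiomoko and Liao (2026).

The sample size $\sqrt p$ is known to be critical for detecting a dense linear signal (Ingster, Tsybakov and Verzelen, 2010). It also suffices for estimating the signal strength (Kong and Valiant, 2018). Chen, Liu and Mukherjee (2024) use related moment statistics in generalized linear models with a known link. We borrow the inner-product idea from this literature and use it to recover a whole function. Logarithmic rates for inverting Gaussian scale mixtures are familiar from density estimation with multiplicative errors (Belomestny and Goldenshluger, 2020). To our knowledge, minimax link estimation has not been studied for non-Gaussian designs in regime (2), nor shown to be possible for dense $\beta$ with $p\ge n^{1+\epsilon}$.

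### 1.3. Notation

We write $\phi$ for the standard normal density, $\|f\|_T=\sup_{|t|\le T}|f(t)|$, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The density of the absolutely continuous part of $\nu$ is $\nu'$. Total variation distance is denoted by $\mathrm{TV}$. Positive constants $c,C$ may depend on $\kappa$, $\nu$ and the constants in the assumptions, but not on $n$, $p$, $\beta$ or $g$.

### 1.4. Organization

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the two propositions on which the proofs rest, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Statistical Estimation Procedure

Let $\mathcal G$ be the class of links in Assumption 2 below. The procedure has three steps:

(i) Separate each covariate into its norm and direction, and compute a pilot direction.

(ii) Collect the links in $\mathcal G$ that fit the data over every range of norms.

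(iii) Report the center of this collection.

We split the sample into sets $I_1$ and $I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

### 2.1. Pilot Estimation

Put $S_i=\|X_i\|/\sqrt p$ and $U_i=X_i/S_i$. Then $U_i$ is uniform on the sphere of radius $\sqrt p$ and independent of $S_i$. Define
$$
\tilde\beta=\frac1{n_1}\sum_{i\in I_1}y_iU_i,\qquad W_i=\frac{\tilde\beta^\top U_i}{\|\tilde\beta\|},\qquad \bar w=\frac1{n_2}\sum_{i\in I_2}y_iW_i .
$$
We estimate the correlation $\rho=\beta^\top\tilde\beta/\|\tilde\beta\|$ by
$$
\tilde\rho=\min\big\{1,(|\bar w|/\|\tilde\beta\|)^{1/2}\big\}.
$$
The correlation $\rho$ is allowed to tend to zero.

### 2.2. Link Estimation

For a candidate link $\bar g$, let
$$
D(\bar g)=\sum_{k\ge0}2^{-k}\sup_J\Big|\frac1{n_2}\sum_{i\in I_2}1\{S_i\in J\}\big\{y_ih_k(W_i)-\tilde\rho^{\,k}a_k(S_i;\bar g)\big\}\Big|,
$$
where $J$ ranges over the intervals of $(0,\infty)$. With $\xi=L^{m+1}$, define
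$$
\mathcal C=\{\bar g\in\mathcal G:D(\bar g)<\xi/\sqrt n\},\qquad 
\hat g(t)=\frac12\Big\{\sup_{\bar g\in\mathcal C}\bar g(t)+\inf_{\bar g\in\mathcal C}\bar g(t)\Big\},\quad |t|\le T. \tag{3}
$$
If $\tilde\beta=0$ or $\mathcal C$ is empty, set $\hat g=1/2$.

The two extrema in (3) are values of convex programs, and no bandwidth is needed. Constraining residual sums over intervals follows Davies and Kovac (2001). Taking the center of the feasible set is the standard device of optimal recovery (see Donoho, 1994).

## 3. Main Theoretical Results

**Assumption 1 (Model and moments).** Model (1) holds with $\|\beta\|=1$ and $p\ge\kappa n$. Moreover, $\mathbb E[y_i^2\mid X_i]\le M$ for a constant $M\ge1$.

A known scale matrix $\Sigma$ with $\beta^\top\Sigma\beta=1$ reduces to this case by whitening. Only the conditional mean of $y_i$ has to depend on $X_i$ through the index.

**Assumption 2 (Link class).** Fix an integer $m\ge1$ and constants $B,T>0$ and $0<b<\min\{B,1/(8T)\}$. The link belongs to the class $\mathcal G$ of nondecreasing functions $g:\mathbb R\to[0,1]$ whose restriction to $[-2T,2T]$ is $m$ times differentiable, with $|g^{(m)}|\le B$ and $g'\ge b$.

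As in Sawaya et al. (2024), smoothness is required only locally. Unlike them, we require a bounded link. The upper bound on $b$ leaves room to perturb a link within $\mathcal G$.

For an estimator $\check g$, let $\mathfrak R(\check g)$ be the supremum of $\mathbb E\|\check g-g\|_T$ over all distributions that satisfy Assumptions 1–2 with the given $\nu$. The minimax risk is $\mathfrak R_{n,p}=\inf_{\check g}\mathfrak R(\check g)$.

**Assumption 3 (Small scales).** One of the following holds, and defines $\alpha\in[2,\infty]$.

- (a) $\alpha=2$, and $\nu'(r)\ge c_\nu\exp(-C_\nu r^{-2})$ on some interval $(0,r_0]$.
- (b) $2<\alpha<\infty$, and on some interval $(0,r_0]$ both $\nu'(r)\ge c_\nu\exp(-C_\nu r^{-\alpha})$ and $\mathbb P(R_1\le r)\le\exp(-c_\nu r^{-\alpha})$.
- (c) $\alpha=\infty$, $R_1\ge r_0>0$ almost surely, and $\nu'$ is bounded away from zero on some interval.

The $t$ and Laplace laws satisfy (a). The $a$-stable law with $1<a<2$ satisfies (b) with $\alpha=2a/(2-a)$. A scale that is uniform on $[0.99,1.01]$ satisfies (c).

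### 3.1. Minimax Rate of Link Estimation

**Theorem 1.** *Under Assumptions 1–3, for all sufficiently large $n$ and all $p\ge\kappa n$,*
$$
cL^{-m(1/2+1/\alpha)}\le\mathfrak R_{n,p}\le\mathfrak R(\hat g)\le CL^{-m(1/2+1/\alpha)} .
$$
*The bound $\mathfrak R_{n,p}\ge cL^{-m}$ holds for every $\nu$, without Assumption 3.*

For $t$ covariates with $p\asymp n$, the rate is thus $(\log n)^{-m}$, for any fixed number of degrees of freedom. Raising $p$ to $n^{2-\epsilon}$ changes only the constant.

The analogy with errors in variables does not predict the theorem. For Laplace covariates the index error has a Laplace law, and independent Laplace errors would permit a polynomial rate (Fan and Truong, 1993). Here the error and the index share the factor $R_i$. Observations with a small error also have a small index, and say little about $g$ away from the origin.

### 3.2. Exact Minimax Constant

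The Favard constants are $\mathsf F_m=\frac4\pi\sum_{j\ge0}(-1)^{j(m+1)}(2j+1)^{-m-1}$. For example, $\mathsf F_2=\pi^2/8$.

**Theorem 2.** *Let Assumptions 1–2 hold with $m\ge2$, and let $n^{1+\epsilon}\le p=o(n^2)$ for some $\epsilon>0$. For every $\nu$,*
$$
\mathfrak R_{n,p}\ge(1+o(1))\,\mathsf F_mB\Big(\frac{\pi T}{2L}\Big)^m .
$$
*Suppose also that, for some $r_0>0$,*
$$
\inf_{0<r\le r_0}\nu'(r)e^{\eta/r^2}>0\quad\text{for every }\eta>0. \tag{4}
$$
*Then both $\mathfrak R_{n,p}$ and $\mathfrak R(\hat g)$ are asymptotically equal to this lower bound.*

The Laplace law satisfies (4). In this range it is therefore an asymptotically best scale mixture for link estimation.

### 3.3. Threshold for Consistency

Let $\mathcal S$ be the support of $\nu$ in $(0,\infty)$. We call $\nu$ a *Müntz–Szász law* if
$$
\sum_{r\in\mathcal S}\min(r^2,r^{-2})=\infty . \tag{5}
$$
This is the classical completeness condition for the exponentials with exponents $r^{-2}$ (Borwein and Erdélyi, 1995). It holds whenever $\mathcal S$ has an accumulation point in $(0,\infty)$. It fails for finite mixtures, including the Gaussian law, and for $\mathcal S=\{2^j:j\in\mathbb Z\}$.

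**Theorem 3.** *Let Assumptions 1–2 hold, and let $n\to\infty$ with $p=p(n)$.*

*(i) If (5) holds, then $\mathfrak R_{n,p}\to0$ if and only if $p/n^2\to0$.*

*(ii) If (5) fails, then $\mathfrak R_{n,p}\to0$ if and only if $\log p/\log n\to1$.*

*In both cases, $\mathfrak R(\hat g)\to0$ whenever $\mathfrak R_{n,p}\to0$.*

No mixing law has an intermediate threshold such as $p=n^{3/2}$. All our lower bounds already hold for binary responses and links with $g(t)+g(-t)=1$, even if $\nu$ and the $R_i$ are revealed.

## 4. Proof Outline

### 4.1. Upper Bounds

Let $\nu_p$ be the law of $S_1$. Let $\mathcal F$ be the deterministic set of functions $f=(g_1-g_2)/2$, with $g_1,g_2\in\mathcal G$, such that
$$
\sup_J\Big|\int_Ja_k(r;f)\,\nu_p(dr)\Big|\le\frac{5\xi}{\sqrt n}\Big(\xi\sqrt{p/n}\Big)^k\qquad\text{for all }k\ge0. \tag{6}
$$

**Proposition 4.** *Under Assumptions 1–2 and for large $n$, $\ \mathfrak R(\hat g)\le\sup_{f\in\mathcal F}\|f\|_T+C/\xi$.*

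What remains is analysis, and except in Theorem 3(ii) it uses only $k=0,1$. If $a_0(\cdot;f)$ and $a_1(\cdot;f)$ are exponentially small in $L$ near a scale $r$, then so are the first $cL$ Hermite coefficients of $f(r\,\cdot)$. These coefficients determine $f$ at resolution $r/\sqrt L$ on the range $|t|\lesssim r\sqrt L$. Scales down to $r\asymp L^{-1/\alpha}$ occur often enough to be used, which gives the exponent in Theorem 1. The range must contain $[-T,T]$, which forces $r\gtrsim L^{-1/2}$ and explains the barrier $L^{-m}$.

### 4.2. Lower Bounds

Fix $b_0$ with $b<b_0<\min\{B,1/(8T)\}$. Call an odd function $f\in C^m(\mathbb R)$ *admissible* if $\int_{\mathbb R}|f'|\le1/8$ and, on $[-2T,2T]$,
$$
|f'|\le\min(b_0-b,\,B-b_0),\qquad |f^{(m)}|\le B .
$$
For such $f$, the two links
$$
g_\pm(t)=\frac12+\int_0^t\big(b_01\{|s|\le2T\}+|f'(s)|1\{|s|>2T\}\big)\,ds\ \pm f(t)
$$
belong to $\mathcal G$ and take values in $[1/8,7/8]$.

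Let $\mathbb P_\pm$ be the law of $(R_i,G_i,y_i)_{i\le n}$ when $\beta$ is uniform on the unit sphere and $y_i$ is Bernoulli with link $g_\pm$. Le Cam's two-point inequality gives
$$
\mathfrak R_{n,p}\ge\|f\|_T\,\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}. \tag{7}
$$
Put $q=(1-e^{-8n/(p-2)})^{1/2}$. Then $q^2\le8n/(p-2)$, and $q$ is bounded away from $1$ in regime (2).

**Proposition 5.** *Let $f$ be admissible.*

*(a) For every integer $K\ge1$,*
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le n\Big(4\sum_{k<K}\|a_k(\cdot;f)\|_\nu^2+q^K+e^{-n}\Big)^{1/2}.
$$

*(b) For every $\epsilon>0$ there are constants $K_\epsilon,C_\epsilon$ such that, if $p\ge n^{1+\epsilon}$ and $\|f\|_\infty\le1/C_\epsilon$, then*
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C_\epsilon\frac n{\sqrt p}\max_{k<K_\epsilon}\|a_k(\cdot;f)\|_\nu+o(1).
$$
*The last term tends to zero as $n\to\infty$, uniformly in $p$ and $f$.*

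Part (a) changes the link one observation at a time. Part (b) gives the exact order $\sqrt p/n$ of the noise level, which is needed for the constant in Theorem 2 and for $p$ close to $n^2$.

## 5. Conclusion and Discussion

Both the rate and the sample complexity of link estimation depend on the radial law of the covariates. An arbitrarily small continuous spread of the norms lowers the required sample size from nearly $p$ to slightly more than $\sqrt p$. Enough mass at small norms also doubles the exponent of the rate, and it can do no more.

We have not determined the exact constant for $t$ covariates or in proportional dimension. The upper bounds use a known scale matrix and a bounded link. Since the rates are logarithmic, the asymptotic gains may appear slowly. We have not studied the discretization of (3) or its finite-sample performance.

## Appendix A. Analytic Lemmas

We use three classical results. For the first two, and for the Paley–Wiener theorem and inner–outer factorization in $H^2$, see Garnett (2007).

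**(F1) Blaschke's theorem.** A set of positive numbers is contained in the zero set of a nonzero bounded analytic function on $\{\mathrm{Re}\,\lambda>0\}$ if and only if the sum of $\lambda/(1+\lambda^2)$ over the set is finite.

**(F2) Two-constants theorem.** Let $A$ be analytic on a domain, with $|A|\le C$ and $C\ge1$. If $|A|$ has boundary values at most $\delta$ on a segment $E$, then $|A(z)|\le C\delta^{\mathfrak h(z)}$, where $\mathfrak h$ is the harmonic measure of $E$.

**(F3) Bohr–Favard inequality** (Hörmander, 1954). Let $F$ be bounded on $\mathbb R$, with $F^{(m-1)}$ being $B$-Lipschitz. If the distributional Fourier transform of $F$ vanishes on $(-1,1)$, then $\|F\|_\infty\le\mathsf F_mB$. Equality is attained by the Euler spline, which is $2\pi$-periodic with mean zero.

We also use that the derivatives of order at most $m$ of functions in $\mathcal G$ are uniformly bounded on $[-2T,2T]$, by the Landau–Kolmogorov inequality.

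**Lemma 6.** *Let $f$ be half the difference of two nondecreasing functions with values in $[0,1]$. Let $f^{[0]}$ and $f^{[1]}$ be its even and odd parts. For $k=0,1$, the function*
$$
A_k(\lambda)=a_k(\lambda^{-1/2};f)=\sqrt{2/\pi}\;\lambda^{(k+1)/2}\int_0^\infty s^kf^{[k]}(s)e^{-\lambda s^2/2}ds \tag{8}
$$
*extends analytically to $\mathrm{Re}\,\lambda>0$, where it is bounded by an absolute constant.*

*Proof.* Formula (8) is a change of variables, and it gives analyticity. A nondecreasing function with values in $[0,1]$ equals, almost everywhere, a constant plus a mixture of steps $1\{\cdot\ge s\}$ with total mass at most one. For such a step,
$$
A_1(\lambda)=\phi(s\sqrt\lambda),\qquad A_0(\lambda)=\frac12-\int_0^{s\sqrt\lambda}\phi(z)\,dz .
$$
On the sectors $|\arg(\pm z)|\le\pi/4$ we have $|\phi(z)|\le1$. The integral is also bounded there: for $|z|\ge1$, write $\phi(z)=-\phi'(z)/z$ and integrate by parts along the ray. ∎

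**Lemma 7.** *Fix $\ell>0$ and an integer $j\ge1$. Suppose that $p\le n^2$ and that $\log S_1$ has density at least $\delta$ on an interval $I$ of length at least $\ell$. Then, for $f\in\mathcal F$, $k\in\{0,1\}$ and $\log r\in I$,*
$$
|a_k(r;f)|^{1+1/j}\le C_{j,\ell}\,\xi^2e^{-L/2}/\delta .
$$

*Proof.* For $k\le1$, the right side of (6) is at most $C\xi^2e^{-L/2}$. Put
$$
a(x)=a_k(e^x;f)=\int f(t)\,e^{-x}(h_k\phi)(te^{-x})\,dt .
$$
Differentiation in $x$ replaces a kernel $\psi(z)$ by $-(z\psi(z))'$. Hence $|a^{(j)}|\le C_j$.

Suppose $|a(x_0)|=\varepsilon$ with $x_0\in I$. Take a subinterval of $I$ of length $c_{j,\ell}\varepsilon^{1/j}$ that contains $x_0$. On it, $a$ is within $\varepsilon/4$ of its Taylor polynomial of degree $j-1$ at $x_0$. By Markov's inequality for polynomials, this polynomial has modulus at least $\varepsilon/2$ on a further subinterval, whose length is at least a fraction $1/(4j^2)$ of the first. There $a$ has constant sign and $|a|\ge\varepsilon/4$. Apply (6) to the corresponding interval of radii. ∎

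The density condition is checked as follows. We have $\log S_1=\log R_1+\log(\|G_1\|/\sqrt p)$, and the second term tends to zero in probability. So for fixed $\eta>0$ and large $p$,
$$
\text{the density of }\log S_1\text{ at }\log s\text{ is at least }\tfrac12\inf\{r\nu'(r):|\log(r/s)|\le\eta\}. \tag{9}
$$

**Lemma 8.** *For each $\eta\in(0,1/4]$ there is $c_\eta>0$ such that the following holds for large $L$. Suppose $|f|\le1$ and $|a_k(r\sqrt{1+w};f)|\le e^{-L/8}$ for $k=0,1$ and $w\in[-\eta,\eta]$. Then $|a_k(r;f)|\le e^{-K}$ for all $k\le K=\lfloor c_\eta L\rfloor$.*

*Proof.* Put $e_j=2^{-j}\binom{2j}j^{1/2}$, so that $(2j+1)^{-1/2}\le e_j\le1$. We have $\mathbb E h_{2j}(\sqrt{1+w}\,Z)=e_jw^j$ and $h_k'=\sqrt k\,h_{k-1}$. For $|w|<1$, the density ratio of $\mathcal N(0,1+w)$ to $\mathcal N(0,1)$ lies in $L^2(\phi)$, as does its product with $z$. Parseval's identity therefore gives
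$$
a_0(r\sqrt{1+w};f)=\sum_je_ja_{2j}(r;f)w^j,\qquad 
\frac{a_1(r\sqrt{1+w};f)}{\sqrt{1+w}}=\sum_j\sqrt{2j+1}\,e_ja_{2j+1}(r;f)w^j .
$$
Both series are bounded by an absolute constant on the complex disc $|w|\le1/2$. Apply (F2) to this disc slit along $[-\eta,\eta]$. It shows that both series are at most $Ce^{-cL}$ on the circle $|w|=1/3$, with $c$ depending only on $\eta$. Cauchy's estimate gives $|a_k(r;f)|\le C\sqrt{k+1}\,3^{k/2}e^{-cL}$, and the claim follows. ∎

The next lemma uses the Bargmann transform
$$
H_rf(\zeta)=\int f(rz)\phi(z-\zeta)\,dz=\sum_{k\ge0}a_k(r;f)\frac{\zeta^k}{\sqrt{k!}},\qquad\zeta\in\mathbb C. \tag{10}
$$

**Lemma 9.** *Let $f\in\mathcal F$ and $K\ge1$, and suppose $|a_k(r;f)|\le e^{-K}$ for all $k\le K$. Then, with $C$ independent of $r$ and $K$,*
$$
|f(t)|\le C(r/\sqrt K)^m+CK^{-m-1}\qquad\text{for }|t|\le\min(3T/2,\ r\sqrt K/4).
$$

*Proof.* Put $\Omega=\sqrt K/(4r)$. We may assume $\Omega\ge1$, since otherwise the claim follows from $|f|\le1$.

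For $|\zeta|^2\le K/8$, split the series (10) at $K$. The Cauchy–Schwarz inequality and $\sum_ka_k^2\le1$ give
$$
|H_rf(\zeta)|\le\sqrt{K+1}\,e^{-K+K/16}+\Big(\sum_{k>K}(e/8)^k\Big)^{1/2}\le Ce^{-K/2}.
$$
Take $\zeta=t/r+\mathrm i\omega r$ with $|\omega|\le\Omega$. Then
$$
\Big|\int f(t+s)e^{-s^2/(2r^2)}e^{\mathrm i\omega s}ds\Big|=\sqrt{2\pi}\,r\,e^{-\omega^2r^2/2}|H_rf(\zeta)|\le Cre^{-K/2}.
$$
Let $\Psi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Integrating over $\omega$ against this transform, dilated by $\Omega$, gives
$$
\Big|\int f(t+x/\Omega)\,e^{-8x^2/K}\Psi(x)\,dx\Big|\le C\sqrt K\,e^{-K/2}. \tag{11}
$$
The function $\Psi$ has integral one, and all its higher moments vanish. Expanding the Gaussian factor shows that $\int x^je^{-8x^2/K}\Psi(x)\,dx=1\{j=0\}+O(K^{-m-1})$ for $j<m$.

Finally, $f(t+s)$ differs from its Taylor polynomial of degree $m-1$ by at most $C|s|^m$. This follows from smoothness when $|s|\le T/2$ and from boundedness otherwise. Hence the integral in (11) equals $f(t)+O(\Omega^{-m}+K^{-m-1})$. ∎

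## Appendix B. Proofs of the Results

### B.1. Proof of Proposition 4

**Step 1: Gaussian approximation.** We use the density comparison of Diaconis and Freedman (1987). The projection of $U_1$ on a plane has density $\frac{p-2}{2\pi p}(1-\|x\|^2/p)_+^{(p-4)/2}$. Its ratio to the standard Gaussian density is largest at $\|x\|^2=4$, where it is at most $e^{8/p}$. The Gaussian variance of the ratio is thus at most $e^{8/p}-1$. By Mehler's formula and the Cauchy–Schwarz inequality, for all unit vectors $v$ and all $s$ and $k$,
$$
\big|\mathbb E[g(s\beta^\top U_1)h_k(v^\top U_1)]-(\beta^\top v)^ka_k(s;g)\big|\le\frac C{\sqrt p},\qquad\mathbb E h_k(v^\top U_1)^2\le C. \tag{12}
$$

**Step 2: The pilot.** By symmetry, $\mathbb E[y_1U_1]=\mu\beta$ for a scalar $\mu$. We have
$$
a_1(r;g)=\int\phi(t/r)\,dg(t)\ge4Tb\,\phi(2T/r).
$$
Since $\nu_p$ converges weakly to $\nu$, (12) gives $\mu\ge c$ for large $n$. Also $\mathrm{Var}(\beta^\top\tilde\beta)\le M/n_1$ and $\mathbb E\|\tilde\beta\|^2\le Cp/n$. In particular, the event $\mathcal E=\{\beta^\top\tilde\beta\ge\mu/2\}$ has probability at least $1-C/n$.

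Given the first subsample, $\bar w$ has mean $\rho\mu$ and variance at most $M/n_2$. On $\mathcal E$,
$$
|\tilde\rho-\rho|\le\frac1\rho\Big|\frac{|\bar w|}{\|\tilde\beta\|}-\rho^2\Big|\le\frac{|\bar w-\rho\,\beta^\top\tilde\beta|}{\beta^\top\tilde\beta}.
$$
Therefore $\mathbb E[|\tilde\rho-\rho|1_{\mathcal E}]\le C/\sqrt n$.

**Step 3: The true link fits.** Condition on the first subsample and on the radii $S_i$, and order $I_2$ by radius. The variables $y_ih_k(W_i)$ are then independent. By (12), they have bounded variances and means $\rho^ka_k(S_i;g)+O(p^{-1/2})$. Doob's maximal inequality and the bound $|\tilde\rho^{\,k}-\rho^k|\le k|\tilde\rho-\rho|$ give $\mathbb E[D(g)1_{\mathcal E}]\le C/\sqrt n$.

**Step 4: Conclusion.** Let $\hat\nu$ be the empirical law of $(S_i)_{i\in I_2}$, and let $\Delta$ be its Kolmogorov distance from $\nu_p$. Then $\mathbb E\Delta\le C/\sqrt n$. By Markov's inequality, with probability at least $1-C/\xi$,
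$$
\max\{D(g),\,|\tilde\rho-\rho|,\,\Delta\}<\xi/\sqrt n,\qquad\rho\ge(2/\xi)\sqrt{n/p}.
$$
On this event $g\in\mathcal C$. If $g_1,g_2\in\mathcal C$ and $f=(g_1-g_2)/2$, the definition of $D$ gives $\tilde\rho^{\,k}|\int_Ja_k(r;f)\,d\hat\nu|\le2^k\xi/\sqrt n$.

For each $z$, the functions $r\mapsto g_1(rz)$ and $r\mapsto g_2(rz)$ are monotone. Hence $r\mapsto1_J(r)a_k(r;f)$ has total variation at most $2$, and
$$
\rho^k\Big|\int_Ja_k(r;f)\,d\nu_p\Big|\le(2^k+k+2)\,\xi/\sqrt n .
$$
This implies (6), so $f\in\mathcal F$. Finally, $|\hat g(t)-g(t)|$ is at most half the width of $\mathcal C$ at $t$. Outside the event, the loss is at most one. ∎

### B.2. Proof of Proposition 5

For a function $\gamma(r,z)$ with values in $[1/16,15/16]$, let $\mathbb P_\gamma$ be the law of $(R_i,G_i,y_i)_{i\le n}$ when $\beta$ is uniform and $y_i$ is Bernoulli with mean $\gamma(R_i,\beta^\top G_i)$. For two such functions, put $d=\gamma_1-\gamma_0$ and $d_k=\|\mathbb E[d(\cdot,Z)h_k(Z)]\|_\nu$. Note that $\sum_kd_k^2\le1$.

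**Lemma 10.** $\mathrm{TV}(\mathbb P_{\gamma_0},\mathbb P_{\gamma_1})\le n\big(\sum_kd_k^2q^k+e^{-n}\big)^{1/2}$.

*Proof.* Change $\gamma_0$ to $\gamma_1$ one observation at a time. Two consecutive laws differ only in the conditional law of one response $y_i$ given all other data. Their distance is
$$
\mathbb E\Big|\int d(R_i,v^\top G_i)\,\Pi(dv)\Big|,
$$
where $\Pi$ is the posterior of $\beta$ given the other $n-1$ observations. The pair $(R_i,G_i)$ is independent of $\Pi$. By Jensen's inequality and Mehler's formula, the squared distance is at most
$$
\mathbb E\iint\sum_kd_k^2\,(v^\top v')^k\,\Pi(dv)\Pi(dv').
$$
The density of $\Pi$ with respect to the uniform law is at most $15^n$. For a uniform unit vector $v$,
$$
\mathbb P(|v_1|>q)\le\mathbb P(v_1^2+v_2^2>q^2)=(1-q^2)^{(p-2)/2}=e^{-4n}.
$$
So the set $\{|v^\top v'|>q\}$ has $\Pi\otimes\Pi$-measure at most $15^ne^{-4n}\le e^{-n}$. Summing over the $n$ changes proves the lemma. ∎

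The same cap estimate shows that, in these models, no estimator of $\beta$ has nonvanishing correlation with $\beta$ when $p/n\to\infty$.

**Lemma 11.** *Suppose that $p\ge4n$, that $\gamma_0-1/2$ and $\gamma_1-1/2$ are odd in $z$, and that $|d(r,z)|\le\eta(r)1\{|z|\le1\}$. Then $\mathrm{TV}(\mathbb P_{\gamma_0},\mathbb P_{\gamma_1})\le Cn\|\eta\|_\nu/\sqrt p$.*

*Proof.* Under both laws, the $y_i$ are fair coins independent of the $R_i$. Given these variables, the $z_i=\beta^\top G_i$ are independent, with density $2\gamma(R_i,\cdot)\phi$ or $2\{1-\gamma(R_i,\cdot)\}\phi$.

The densities under $\gamma_0$ and $\gamma_1$ agree outside $[-1,1]$. Inside, they are at least $\phi(1)/8$ and differ by at most $\eta(R_i)$. The quantile coupling therefore gives vectors $z,z'\in\mathbb R^n$ with $|z_i-z_i'|\le C\eta(R_i)$.

Let $\mathbf G$ be the $n\times p$ matrix with rows $G_i^\top$. Both laws are invariant under right rotations of $\mathbf G$, so we may replace $\mathbf G$ by its Gram matrix. This matrix is $zz^\top+\mathbf A$, where $\mathbf A$ is Wishart with $p-1$ degrees of freedom and independent of $(R_i,y_i,z_i)_{i\le n}$.

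Let $u$ be a unit vector, and use a basis that starts with $u$. Adding $s\,uu^\top$ to $\mathbf A$ changes only its first diagonal entry. It thus shifts by $s$ the scalar Schur complement, which has law $\chi^2_{p-n}$ and is independent of the other entries. The $\chi^2_{p-n}$ density is unimodal with maximum at most $C/\sqrt p$. Hence
$$
\mathrm{TV}(\mathbf A+s\,uu^\top,\mathbf A)\le C|s|/\sqrt p .
$$
Apply this to the spectral decomposition of $zz^\top-z'z'^\top$, whose nuclear norm is at most $(\|z\|+\|z'\|)\|z-z'\|$. The expectation of this product is at most $Cn\|\eta\|_\nu$. Convexity of total variation completes the proof. ∎

*Proof of Proposition 5.* Part (a) is Lemma 10 with $d(r,z)=2f(rz)$.

For (b), fix an integer $K>4/\epsilon$. The Hermite polynomials are linearly independent on $[-1,1]$. So there are bounded odd functions $\chi_k$, supported in $[-1,1]$, such that $\mathbb E[\chi_k(Z)h_l(Z)]=1\{k=l\}$ for odd $k,l<K$. Define
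$$
\gamma(r,z)=g_+(rz)-2\sum_{k<K,\ k\text{ odd}}a_k(r;f)\chi_k(z).
$$
This function takes values in $[1/16,15/16]$ when $\|f\|_\infty$ is small enough. Lemma 11 bounds $\mathrm{TV}(\mathbb P_+,\mathbb P_\gamma)$ by the first term in (b).

All Hermite coefficients of $\gamma(r,\cdot)-g_-(r\,\cdot)$ of order below $K$ vanish. Lemma 10 therefore gives
$$
\mathrm{TV}(\mathbb P_\gamma,\mathbb P_-)\le n(q^K+e^{-n})^{1/2}=O(n^{1-\epsilon K/4})=o(1). \qquad ∎
$$

### B.3. Proof of Theorem 1

**Upper bound.** We may assume that $L$ exceeds any given constant, since the loss is at most one.

Let $\alpha<\infty$, and take $r=AL^{-1/\alpha}$ for a large constant $A$. By (9), the density of $\log S_1$ on $[\log(r/2),\log(2r)]$ is at least
$$
cr\exp\{-C_\nu(4/A)^\alpha L\}\ge e^{-L/8}.
$$
Lemma 7 with $j=1$ gives $|a_k(s;f)|\le C\xi e^{-3L/16}\le e^{-L/8}$ for $f\in\mathcal F$, $k\le1$ and $s\in[r/2,2r]$. Lemma 8 then applies with $K=\lfloor c_{1/4}L\rfloor$. Since $\alpha\ge2$ and $c_{1/4}$ does not depend on $A$, we can choose $A$ so that $r\sqrt K/4\ge3T/2$. Lemma 9 yields
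$$
\sup_{f\in\mathcal F}\ \sup_{|t|\le3T/2}|f(t)|\le CL^{-m(1/2+1/\alpha)}. \tag{13}
$$
If $\alpha=\infty$, fix $r$ in the interior of an interval on which $\nu'$ is bounded below, and use a small fixed $\eta$ in (9) and Lemma 8. This again gives (13). Proposition 4 completes the upper bound.

**Lower bound.** Let $K=AL$ for a large constant $A$. Choose a width $w$ as follows:

- For the bound $cL^{-m}$ with arbitrary $\nu$, which covers $\alpha=2$, take $w=T/\sqrt K$.
- For $2<\alpha<\infty$, take $w=(c_\nu/K)^{1/\alpha}$.
- For $\alpha=\infty$, take $w=r_0$.

In the last two cases, $\mathbb P(R_1<w)\le e^{-K}$. Put $\Omega=\sqrt K/w$, which is at least one for large $A$, and define
$$
\psi(t)=e^{\mathrm i\Omega(t-T)}e^{-(t-T)^2/(2w^2)},\qquad f(t)=\varepsilon\,\Omega^{-m}\,\mathrm{Re}\{\psi(t)-\psi(-t)\}.
$$
Since $1/\Omega\le w\le C$, we have $\|\psi^{(j)}\|_\infty\le C\Omega^j$ for $j\le m$ and $\int|\psi'|\le C\Omega$. Thus $f$ is admissible for a small constant $\varepsilon$. Moreover $f(T)\ge c\,\varepsilon\,\Omega^{-m}$, which is the claimed order in each case.

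For $\zeta=\zeta_1+\mathrm i\zeta_2$, a Gaussian integral gives
$$
|H_r\psi(\zeta)|=\frac w{\sqrt{w^2+r^2}}\exp\Big\{\frac{\zeta_2^2}2-\frac{(T-r\zeta_1)^2+w^2(\Omega r+\zeta_2)^2}{2(w^2+r^2)}\Big\}.
$$
Using $(x+x')^2\ge x^2/2-x'^2$ in both squares, we obtain
$$
|H_r\psi(\zeta)|\le\exp\Big\{|\zeta|^2-\frac{T^2+Kr^2}{4(w^2+r^2)}\Big\}.
$$
The last fraction is at least $K/8$ for $r\ge w$. When $w=T/\sqrt K$, it equals $K/4$ for every $r>0$. For these $r$, Cauchy's estimate on $|\zeta|=\sqrt k$ and $k!\le k^k$ give $|a_k(r;\psi)|\le e^{k-K/8}$. For the remaining $r$, use $|a_k(r;\psi)|\le1$. In all cases,
$$
\|a_k(\cdot;f)\|_\nu\le4\varepsilon\,e^{k-K/8}.
$$

If $p\le n^{3/2}$, then $K\ge(A/2)\log n$. Proposition 5(a), applied with $\lceil K/16\rceil$ in place of $K$, shows that the total variation distance tends to zero for large $A$. If $p>n^{3/2}$, Proposition 5(b) bounds the distance by $C\varepsilon e^{L/2-K/8}+o(1)\le1/2$. Now apply (7). ∎

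### B.4. Proof of Theorem 2

**Lower bound.** Fix $\theta>2/\pi$ and a small $\eta>0$, and put $\tau=\theta L$. A Fejér mean of a translated Euler spline is a real trigonometric polynomial $P(x)=\sum_{j\ne0}P_je^{\mathrm ijx}$ with $\|P^{(m)}\|_\infty\le1$ and $P(0)\ge\mathsf F_m-\eta$. Define
$$
f(t)=e^{-m^2\eta^2}B\,(T/\tau)^m\,\mathrm{sign}(t)\,e^{-s^2/(2\eta^2)}P(\tau s),\qquad s=\log(|t|/T).
$$
The Gaussian factor makes $f$ smooth at the origin. Uniformly in $t$,
$$
|f^{(m)}(t)|\le e^{-m^2\eta^2}B\,e^{-ms-s^2/(2\eta^2)}+O(1/\tau)\le Be^{-m^2\eta^2/2}+O(1/\tau).
$$
Also $\|f'\|_\infty+\int|f'|=O(\tau^{1-m})=o(1)$, because $m\ge2$. So $f$ is admissible for large $n$.

Let $N$ be standard normal. Then
$$
e^{-s^2/(2\eta^2)}P(\tau s)=\sum_{j\ne0}P_j\,\mathbb E e^{\mathrm i(j\tau+N/\eta)s}.
$$
The quantity $\mathbb E[\mathrm{sign}(Z)|Z|^{\mathrm ix}h_k(Z)]$ is a linear combination of the terms $2^{\mathrm ix/2}\Gamma((l+1+\mathrm ix)/2)$ with $l\le k$. By Stirling's formula, its modulus is at most $C_k(1+|x|)^{k/2}e^{-\pi|x|/4}$. For each fixed $k$, it follows that
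$$
\sup_r|a_k(r;f)|\le C_{k,\eta}\,\tau^{k/2}e^{-\pi\tau/4}=o(e^{-L/2}).
$$
Since $n/\sqrt p\le e^{L/2}$, Proposition 5(b) and (7) give $\mathfrak R_{n,p}\ge(1-o(1))f(T)$. Let $\eta\downarrow0$ and $\theta\downarrow2/\pi$.

**Upper bound.** Fix $0<\theta<2/\pi$, and put $\Omega=\theta L/T$. The set $\mathcal F$ is invariant under $f\mapsto-f(-\,\cdot)$. By Proposition 4, it therefore suffices to show that
$$
\limsup\Omega^m|f(t)|\le\mathsf F_mB \tag{14}
$$
along arbitrary sequences $f\in\mathcal F$ and $t\in[0,T]$.

Fix $\eta>0$. By (4) and (9), $\log S_1$ has density at least $e^{-o(L)}$ over the radii in $[\eta/\sqrt L,\,r_0/2]$. Lemma 7 with large $j$ then gives, for $k=0,1$ and large $n$,
$$
|A_k(\lambda)|\le e^{-(1-\eta)L/2}\quad\text{for }\lambda\in[\lambda_0,\Lambda],\qquad\lambda_0=4/r_0^2,\quad\Lambda=L/\eta^2. \tag{15}
$$

**Step 1: Points near the origin.** Fix $t_0\in(0,T)$. By (15) with small $\eta$, Lemmas 8 and 9 apply with $K=\lfloor c_{1/4}L\rfloor$ and $r=4t_0/\sqrt K$. They give $|f(t)|\le C(t_0/L)^m+o(L^{-m})$ for $t\le t_0$, with $C$ independent of $t_0$. Choose $t_0$ so small that this implies (14). From now on, $t\in[t_0,T]$.

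**Step 2: Analytic continuation.** Put $\sigma=L^{1/4}$ and $\omega_*=\Omega/t$. By odd reflection, the harmonic measure of $[\lambda_0,\Lambda]$ in the first quadrant, seen from $\sigma+\mathrm i\omega$, is
$$
\mathbb P(|\omega Y-\lambda_0|\le\sigma)-\mathbb P(|\omega Y-\Lambda|\le\sigma),
$$
where $Y$ is standard Cauchy. For $0<\omega\le\omega_*$, this is at least
$$
\frac2\pi\arctan\frac{\sigma-\lambda_0}{\omega_*}-\frac{2\sigma\omega_*}{\pi(\Lambda-\sigma)^2}=\frac{2\sigma}{\pi\omega_*}\{1-O(\eta^4)-o(1)\}.
$$
Note that
$$
\frac L{\pi\omega_*}=\frac{tT}{\pi\theta}\ge\frac2{\pi\theta}\cdot\frac{t^2}2,\qquad\frac2{\pi\theta}>1 .
$$
Choose $\eta$ small. Lemma 6, (15), (F2) and conjugate symmetry give $|A_k(\sigma+\mathrm i\omega)|\le Ce^{-\sigma t^2/2-c\sigma}$ for $|\omega|\le\omega_*$. By (8), for $|v|\le1$ and $k=0,1$,
$$
\Big|\int_0^\infty s^kf^{[k]}(s)\,e^{-(\sigma+\mathrm iv\omega_*)(s^2-t^2)/2}\,ds\Big|\le Ce^{-c\sigma}. \tag{16}
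$$

**Step 3: Rescaling.** Put $F_n^{[k]}(x)=\Omega^mf^{[k]}(t+x/\Omega)$. Condition (4) implies Assumption 3(a), so (13) holds with $\alpha=2$. Hence, on $|x|\le T\Omega/2$, the functions $F_n^{[k]}$ and their $m$th derivatives are uniformly bounded. On all of $\mathbb R$ we have $|F_n^{[k]}(x)|\le C(1+|x|^m)$.

Along a subsequence, $F_n^{[k]}$ converges locally uniformly, with its first $m-1$ derivatives, to a bounded function $F^{[k]}$. The sum $F=F^{[0]}+F^{[1]}$ has a $B$-Lipschitz derivative of order $m-1$, because $|f^{(m)}|\le B$.

Let $\Psi(x)=\int_{-1}^1e^{-\mathrm ivx}e^{-1/(1-v^2)}dv$. This transform of the standard bump satisfies $|\Psi(x)|\le Ce^{-c\sqrt{|x|}}$. Fix $x_0\in\mathbb R$. Multiply the integral in (16) by $t^{-k}\Omega^{m+1}e^{\mathrm ivx_0}e^{-1/(1-v^2)}$, integrate over $v$, and substitute $s=t+x/\Omega$. With $\tilde x=x(s+t)/(2t)$, this gives
$$
\int_{-t\Omega}^\infty(s/t)^k\,F_n^{[k]}(x)\,e^{-\sigma\tilde x/\omega_*}\,\Psi(\tilde x-x_0)\,dx\to0 .
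$$
Here $|\tilde x|\ge|x|/2$, and $\tilde x\to x$ for fixed $x$. When $\tilde x<0$, we have $|\tilde x|\le CL$, and so $\sigma|\tilde x|/\omega_*\le C|\tilde x|^{1/4}$. Dominated convergence therefore gives
$$
\int F^{[k]}(x)\Psi(x-x_0)\,dx=0\qquad\text{for every }x_0 .
$$
The Fourier transform of $\Psi$ has no zero in $(-1,1)$, so that of $F$ vanishes there. By (F3), $|F(0)|\le\mathsf F_mB$. Every subsequence has a further subsequence of this kind, which proves (14). Let $\theta\uparrow2/\pi$. ∎

### B.5. Proof of Theorem 3

**Sufficiency.** In both cases $\xi\to\infty$. By Proposition 4, it is enough to show that $\|f_n\|_T\to0$ for every sequence $f_n\in\mathcal F$.

By Helly's theorem, any subsequence has a further subsequence that converges pointwise to a function $f$ as in Lemma 6. The convergence is uniform on $[-T,T]$, where the $f_n$ are uniformly Lipschitz. Also $a_k(\cdot;f_n)\to a_k(\cdot;f)$ locally uniformly on $(0,\infty)$, and $\nu_p\to\nu$ weakly.

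Suppose that the right side of (6) tends to zero for a given $k$. Then $\int_Ja_k(r;f)\,d\nu=0$ for every compact interval $J$ whose endpoints are not atoms. By continuity, $a_k(\cdot;f)$ vanishes on $\mathcal S$.

If $\log p/\log n\to1$, this applies to every $k$. Completeness of the Hermite polynomials, at any one $r\in\mathcal S$, gives $f=0$ almost everywhere.

If $p=o(n^2)$, it applies to $k=0,1$. Under (5), Lemma 6 and (F1) show that $A_0$ and $A_1$ vanish identically. By (8) and uniqueness of the Laplace transform, the even and odd parts of $f$ vanish almost everywhere.

In both cases $f=0$ on $[-T,T]$, as required.

**Necessity in (i).** If $p/n^2\not\to0$, then $L$ is bounded along a subsequence. The bound $\mathfrak R_{n,p}\ge cL^{-m}$ of Theorem 1 applies.

**Necessity in (ii).** If $\log p/\log n\not\to1$, then $p\ge n^{1+\epsilon}$ along a subsequence, for some $\epsilon>0$. Fix an integer $K>4/\epsilon$.

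Since (5) fails, the points $\lambda_j=r_j^{-2}$, $r_j\in\mathcal S$, are the zeros of a Blaschke product $\mathfrak B$ on the right half-plane, which we take to be real on the real axis. They can accumulate only at $0$ and $\infty$. So $\mathfrak B$ is analytic at $\mathrm i\omega$ for real $\omega\ne0$, and
$$
|\mathfrak B'(\mathrm i\omega)|\le\sum_j\frac{2\lambda_j}{\lambda_j^2+\omega^2}\le C(1+\omega^{-2}). \tag{17}
$$
The function
$$
\Phi(\lambda)=\mathfrak B(\lambda)^K\lambda^2(1+\lambda)^{-m-4}
$$
belongs to $H^2$. By the Paley–Wiener theorem, it is the Laplace transform of a real function $\varphi$ supported in $[0,\infty)$. This function has three properties.

1. Since $(1+|\omega|)^m\Phi(\mathrm i\omega)$ is integrable, $\varphi\in C^m(\mathbb R)$. Its derivatives up to order $m$ vanish at zero.
2. By (17), $\omega\Phi(\mathrm i\omega)$ and its derivative are square integrable. Hence $(1+u)\varphi'(u)$ is square integrable, and $\varphi'$ is integrable.
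3. The function $\varphi$ does not vanish identically on $[0,T^2/2]$. Otherwise $e^{-\lambda T^2/2}$ would divide the inner factor of $\Phi$, which is the pure Blaschke product $\mathfrak B^K$.

Put $f(t)=\varepsilon\,\mathrm{sign}(t)\varphi(t^2/2)$. For small $\varepsilon>0$, this function is admissible and satisfies $\|f\|_T>0$. For $l<K$,
$$
\int f(t)\,t^{2l+1}e^{-\lambda_jt^2/2}\,dt=2\varepsilon(-2)^l\Phi^{(l)}(\lambda_j)=0 .
$$
The corresponding even moments vanish because $f$ is odd. Thus $a_k(r;f)=0$ for all $k<K$ and $r\in\mathcal S$.

Along the subsequence, Proposition 5(a) gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le n(q^K+e^{-n})^{1/2}\to0$. Since $f$ does not depend on $n$, (7) shows that $\mathfrak R_{n,p}$ does not tend to zero. ∎
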